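# A Short Proof of Ritter's Theorem on Neural Networks of Nearly Exponential Type

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ritter proved that a network with $(n+1)^d$ nearly exponential hidden neurons approximates a continuous function $f$ on a compact, convex subset of $[0,1]^d$ with error of order $\omega(f,1/(n+2))$. The input weights lie on a lattice, and the output weights share one modulus. His argument quotes the multivariate Jackson theorem. We give a short proof that quotes no approximation theorem. It consists of an infimum, an average, and Taylor's formula at a distant point. The last of these makes the output weights alternate in sign, which also closes a gap in the original argument. The constant $\frac12+\frac{\pi^2}{4}\sqrt d$ improves to $\frac12+\frac{2\pi}{3}\sqrt d$.**

***Index Terms*—Fejér–Korovkin kernel, Jackson's theorem, modulus of continuity, nearly exponential activation function, one hidden layer.**

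## I. Introduction

### A. Background

Sigmoidal networks with one hidden layer are dense among the continuous functions on a cube [1]. It is then natural to ask how many neurons a given accuracy requires. Ritter [8, Theorem 3.1] answered this for *nearly exponential* activation functions, among them the logistic function and the hyperbolic tangent. Xu and Wang [12] considered the second modulus of smoothness. Goebbels [3, Theorem 2.1] treated moduli of every order, in one variable and with unrestricted weights.

The proof in [8] extends the target function to the cube by Euclidean projection and applies the multivariate Jackson theorem. It then converts the polynomial into an exponential sum, and the sum into a network. The proof in [3] makes the same conversions. Both take Jackson's theorem, which carries the whole rate, from the literature. For the explicit constant, [8] refers to a technical report that uses products of Korovkin's kernels.

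We keep Ritter's route through polynomials and shorten its steps until the whole argument, Jackson's estimate included, fits into two brief propositions. The tools of the first are classical:

- the kernel of Fejér [2] and Korovkin [5], with the cosine substitution, as in [9];
- the control of a positive operator by its second moment [7], [11];
- McShane's extension formula [6];
- Korneichuk's idea of approximating first by a Lipschitz function [4].

The second proposition uses Ritter's substitution in Goebbels' normalization. The one ingredient that we have not found in earlier work is the use of the alternating signs which this substitution produces.

### B. Outline

Section II constructs the polynomial. Section III turns it into a network and deduces Ritter's theorem, stated here as Theorem 3.2. The proof is complete at that point. Section IV concerns the size of the weights, and Section V compares the proofs.

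### C. Notation

We write $I=[0,1]^d$, $\mathbf 1=(1,\dots,1)$, and $\boldsymbol N=\{0,1,\dots\}$. Univariate functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean norm. For $\boldsymbol k\in\boldsymbol N^d$, put $|\boldsymbol k|=\sum_\nu k_\nu$ and $\boldsymbol k!=\prod_\nu k_\nu!$. The space $\mathcal P_m(d)$ consists of the real polynomials of degree at most $m$ in each of $d$ variables. The uniform distance $d_\infty(f,\cdot)$ is taken over the domain of $f$, and

$$\omega(f,\delta)=\sup\{|f(\boldsymbol x)-f(\boldsymbol z)|:\ \|\boldsymbol x-\boldsymbol z\|\le\delta\}.$$

## II. Uniform Approximation of Continuous Functions by Polynomials

### A. Explanation

Let $\mathcal C\subseteq I$ be nonempty. All that we use about $f:\mathcal C\to\boldsymbol R$ is an inequality

$$|f(\boldsymbol x)-f(\boldsymbol z)|\le w+L\|\boldsymbol x-\boldsymbol z\|,\qquad \boldsymbol x,\boldsymbol z\in\mathcal C, \tag{1}$$

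with constants $w,L\ge0$. A Lipschitz function satisfies it with $w=0$. A continuous function on a compact, convex set satisfies it with $w=\omega(f,\delta)$ and $L=w/\delta$, for any $\delta>0$. To see this, cut the segment from $\boldsymbol x$ to $\boldsymbol z$ into $\lceil\|\boldsymbol x-\boldsymbol z\|/\delta\rceil$ equal pieces.

### B. The Kernel and the Polynomial

Fix $m\in\boldsymbol N$, and put $\tau=\pi/(m+2)$ and $v_j=\sin j\tau$. With all sums over $1\le j\le m+1$, let

$$K(t)=\frac{\bigl|\sum_j v_je^{ijt}\bigr|^2}{2\pi\sum_j v_j^2}.$$

This is a probability density on $[-\pi,\pi]$ and a linear combination of $1,\cos t,\dots,\cos mt$. Since $v_0=v_{m+2}=0$ and $v_{j-1}+v_{j+1}=2v_j\cos\tau$, we have

$$\int_{-\pi}^{\pi}K(t)\cos t\,dt=\frac{\sum_j v_j(v_{j-1}+v_{j+1})}{2\sum_jv_j^2}=\cos\tau .$$

Equivalently,

$$\int_{-\pi}^{\pi}K(t)\sin^2\frac t2\,dt=\sin^2\frac\tau2. \tag{2}$$

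**Proposition 2.1:** If $f$ satisfies (1), then for every $m\in\boldsymbol N$

$$d_\infty(f,\mathcal P_m(d))\le\frac w2+\frac{\pi L\sqrt d}{2(m+2)}.$$

*Proof:* For $\boldsymbol x\in I$ put

$$g(\boldsymbol x)=\frac w2+\inf_{\boldsymbol z\in\mathcal C}\bigl(f(\boldsymbol z)+L\|\boldsymbol x-\boldsymbol z\|\bigr). \tag{3}$$

By (1), $f$ is bounded, so $g$ is finite. It is $L$-Lipschitz, being an infimum of such functions. For $\boldsymbol x\in\mathcal C$, the infimum is at most $f(\boldsymbol x)$ and, by (1), at least $f(\boldsymbol x)-w$. Hence $|g-f|\le w/2$ on $\mathcal C$.

Let $y(\theta)=(1-\cos\theta)/2$, and let the random vector $\boldsymbol T$ have $d$ independent coordinates with density $K$. By periodicity,

$$\mathbb E\,g(y(\boldsymbol\theta+\boldsymbol T))=\int_{[-\pi,\pi]^d}g(y(\boldsymbol\varphi))\prod_{\nu=1}^dK(\varphi_\nu-\theta_\nu)\,d\boldsymbol\varphi. \tag{4}$$

Expand each kernel by $\cos j(\varphi-\theta)=\cos j\varphi\cos j\theta+\sin j\varphi\sin j\theta$. Every term containing a sine integrates to zero, because $y$ is even. Moreover, $\cos j\theta$ is a polynomial of degree $j$ in $y(\theta)$. So (4) equals $p(y(\boldsymbol\theta))$ for some $p\in\mathcal P_m(d)$.

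Every $\boldsymbol x\in I$ has the form $y(\boldsymbol\theta)$, and

$$|y(\theta+t)-y(\theta)|=\Bigl|\sin\Bigl(\theta+\frac t2\Bigr)\sin\frac t2\Bigr|\le\Bigl|\sin\frac t2\Bigr|.$$

The Cauchy–Schwarz inequality and (2) therefore give

$$|p(\boldsymbol x)-g(\boldsymbol x)|\le L\,\mathbb E\|y(\boldsymbol\theta+\boldsymbol T)-y(\boldsymbol\theta)\|\le L\Bigl(\sum_{\nu=1}^d\mathbb E\sin^2\frac{T_\nu}2\Bigr)^{1/2}=L\sqrt d\,\sin\frac\tau2 .$$

The claim follows from $\sin(\tau/2)\le\tau/2$. □

## III. Uniform Approximation of Continuous Functions by Neural Networks

### A. Networks of Nearly Exponential Type

The following two definitions are Ritter's. A function $\sigma:\boldsymbol R\to\boldsymbol R$ is *nearly exponential* if each $\varepsilon>0$ admits real numbers $\gamma,\zeta,\beta,\rho$ with

$$|\gamma\sigma(\zeta t+\beta)+\rho-e^t|\le\varepsilon\qquad\text{for all }t\le0. \tag{5}$$

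No continuity is assumed. The class $\mathcal R_n^\sigma(d)$ consists of the functions

$$\sum_{\boldsymbol\lambda\in\Lambda}\pm a\,\sigma(-\boldsymbol\lambda\cdot\boldsymbol x+b_{\boldsymbol\lambda}),\qquad \Lambda\subseteq\alpha\{0,\dots,n\}^d,$$

where $\alpha>0$, the offsets $b_{\boldsymbol\lambda}$ are real, and one number $a>0$ serves all neurons.

If $\varepsilon<1/2$, no constant is within $\varepsilon$ of $e^t$ for all $t\le0$, so (5) forces $\gamma\ne0$ and $\zeta\ne0$. At least one sign of $\zeta$ occurs for arbitrarily small $\varepsilon$. We fix such a sign and call it $s$.

### B. From Polynomials to Networks

**Proposition 3.1:** Let $\sigma$ be nearly exponential, and let $m$ be odd or zero. Then every $p\in\mathcal P_m(d)$ is a uniform limit on $I$ of members of $\mathcal R_m^\sigma(d)$.

*Proof:* Since $\sigma(b)\ne0$ for some $b$, every nonzero constant has the form $\pm a\sigma(b)$. This settles $m=0$.

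Let $m$ be odd. After an arbitrarily small perturbation, the coefficient $c$ of $x_1^m\cdots x_d^m$ in $p$ is nonzero. For a real number $r$ of sign $s$, Taylor's formula at $r\mathbf 1$ reads

$$p\bigl(r\mathbf 1-re^{-\boldsymbol x/r}\bigr)=\sum_{\boldsymbol k\in\{0,\dots,m\}^d}(-1)^{|\boldsymbol k|}A_{\boldsymbol k}\,e^{-\boldsymbol k\cdot\boldsymbol x/r},\qquad A_{\boldsymbol k}=\frac{r^{|\boldsymbol k|}\,\partial^{\boldsymbol k}p(r\mathbf 1)}{\boldsymbol k!}. \tag{6}$$

As $|r|\to\infty$, the left side tends to $p(\boldsymbol x)$ uniformly on $I$. Each $A_{\boldsymbol k}$ is a polynomial in $r$ with leading term $c\,r^{md}\prod_\nu\binom m{k_\nu}$. We may thus fix $r$ so that (6) is as close to $p$ as we wish and all $A_{\boldsymbol k}$ are nonzero with the same sign.

Choose $A$ of that sign, with $|A|$ so large that

$$t_{\boldsymbol k}(\boldsymbol x):=\ln(A_{\boldsymbol k}/A)-\boldsymbol k\cdot\boldsymbol x/r\le0$$

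on $I$ for every $\boldsymbol k$. Then (6) equals $A\sum_{\boldsymbol k}(-1)^{|\boldsymbol k|}e^{t_{\boldsymbol k}(\boldsymbol x)}$.

Now replace each exponential according to (5), with $\varepsilon<1/2$ and $\zeta$ of sign $s$. Since $m$ is odd, $\sum_{\boldsymbol k}(-1)^{|\boldsymbol k|}=0$, so the terms $\rho$ cancel. What remains is

$$\sum_{\boldsymbol k}(-1)^{|\boldsymbol k|}A\gamma\,\sigma\bigl(\zeta t_{\boldsymbol k}(\boldsymbol x)+\beta\bigr). \tag{7}$$

This is a member of $\mathcal R_m^\sigma(d)$, with $a=|A\gamma|>0$ and $\alpha=\zeta/r>0$. It differs from (6) on $I$ by at most $|A|(m+1)^d\varepsilon$, and $\varepsilon$ may be taken arbitrarily small. □

**Theorem 3.2:** Let $\sigma$ be nearly exponential, and let $f$ be a continuous real function on a compact, convex set $\mathcal C\subseteq[0,1]^d$. Then, for every $n\in\boldsymbol N$,

$$d_\infty(f,\mathcal R_n^\sigma(d))\le\Bigl(\frac12+\frac{2\pi}3\sqrt d\Bigr)\,\omega\Bigl(f,\frac1{n+2}\Bigr). \tag{8}$$

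If $f$ is $L$-Lipschitz, the distance is also at most $\frac{2\pi}3\sqrt d\,L/(n+2)$.

*Proof:* Put $m=n$ if $n$ is odd or zero, and $m=n-1$ otherwise. Then $m+2\ge\frac34(n+2)$ and $\mathcal R_m^\sigma(d)\subseteq\mathcal R_n^\sigma(d)$. Whenever (1) holds, the two propositions give

$$d_\infty(f,\mathcal R_n^\sigma(d))\le d_\infty(f,\mathcal P_m(d))\le\frac w2+\frac{2\pi}3\,\frac{L\sqrt d}{n+2}.$$

For (8), take $w=\omega(f,1/(n+2))$ and $L=(n+2)w$. In the Lipschitz case, take $w=0$. □

The neuron counts of [8, Corollary 3.2] follow, with smaller constants.

**Corollary 3.3:** Let $\sigma$ and $f$ be as in Theorem 3.2, and let $\varepsilon>0$.

a) If the right side of (8) is less than $\varepsilon$, then $(n+1)^d$ hidden neurons suffice for a uniform error below $\varepsilon$.

b) If $f$ is $L$-Lipschitz, then $\max\{1,\lfloor B\rfloor\}^d$ neurons suffice, where $B=2\pi\sqrt d\,L/(3\varepsilon)$.

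*Proof:* A member of $\mathcal R_n^\sigma(d)$ has at most $(n+1)^d$ neurons, which gives a). For b), choose $n+1=\max\{1,\lfloor B\rfloor\}$. Then $n+2>B$, so the Lipschitz bound is below $\varepsilon$. □

### C. Comments

a) Since $2\pi/3<\pi^2/4$, Theorem 3.2 contains Ritter's theorem with his constant $\frac12+\frac{\pi^2}4\sqrt d$, under the same hypotheses and for the same class of networks.

b) The proof in [8] does not discuss the sign of $\zeta$. It also adds the terms $\pm a\rho$ to the neuron with $\boldsymbol\lambda=\mathbf 0$. In general that neuron then needs an output weight of its own, which the definition of $\mathcal R_n^\sigma(d)$ does not allow.

Balancing the signs cannot be avoided. Consider the nearly exponential function

$$\sigma(t)=(n+1)^d+\frac1{1+e^{-t}}.$$

A member of $\mathcal R_n^\sigma(d)$ with unequal numbers of plus and minus signs has no zero, because its constant part outweighs the rest. Its distance from $x_1-\frac12$ on $I$ is therefore at least $\frac12$. For large $n$, this exceeds the bound in (8).

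c) For odd $n$, Proposition 3.1 passes every bound for $\mathcal P_n(d)$ to $\mathcal R_n^\sigma(d)$ unchanged. Parity served only to cancel $\rho$. The same transfer thus holds for all $n$ if (5) is available with $\rho=0$, as for the logistic function. It also holds for all $n$ if the constant neuron may have its own output weight, which is the setting that the argument in [8] covers.

## IV. Algorithmic Implications

Formulas (3), (4), (6), and (7), applied in this order, construct the network. As in [8], the output weights can be very large, since $A_{\boldsymbol k}$ grows like $|r|^{md}$.

Ritter's Algorithm 4.2 avoids the limit by substituting before approximating, and Proposition 2.1 supplies a constant for it. Let $\eta(x)=2-2^{1-x}$. This maps $[0,1]$ onto itself, and its inverse has Lipschitz constant $1/\ln2$. Hence $f\circ\eta^{-1}$ satisfies (1) on $\eta(\mathcal C)$ with $L/\ln2$ in place of $L$. The construction of Section II yields $p\in\mathcal P_n(d)$ for which $p(\eta(\boldsymbol x))=\sum_{\boldsymbol k}c_{\boldsymbol k}2^{-\boldsymbol k\cdot\boldsymbol x}$ differs from $f$ by at most

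$$\Bigl(\frac12+\frac{\pi\sqrt d}{2\ln2}\Bigr)\,\omega\Bigl(f,\frac1{n+2}\Bigr).$$

This factor is still below $\frac12+\frac{\pi^2}4\sqrt d$, although the exponents are now fixed in advance.

## V. Discussion

The gain lies in length and prerequisites; the passage through polynomials remains Ritter's idea. Compared with his argument together with a proof of the Jackson theorem that it quotes, there are three savings.

First, formula (3) extends and smooths $f$ at once. The Euclidean projection and its contraction property are not needed, and the kernel acts only on a Lipschitz function.

Second, we measure the error in the cube rather than in the angle. The usual proof first establishes a theorem for periodic functions, which requires an estimate of $\int|t|K(t)\,dt$; see [9], and [10] for the sharp asymptotics. Here the identity (2) is the only quantitative fact about the kernel, and it handles all dimensions in one line.

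Third, the single expansion (6) supplies the lattice, the offsets, and the signs. With these signs the additive constant in (5) cancels, so it needs no neuron to absorb it.
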